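# Active Coverage without Resets: Approximating the Optimal Cover Time of Any MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active coverage, an agent must collect a prescribed number of samples from given state-action pairs of a Markov decision process (MDP). With episodic resets, the cost of this task is governed by a minimum flow. Without resets, that flow can be off by an arbitrary factor. Even with known dynamics, the problem then contains both the asymmetric traveling salesman problem and the covering of a Markov chain. We give a polynomial-time algorithm whose expected cost is within a factor $O(\log^2 k)$ of the best adaptive strategy, on every known communicating MDP, for arbitrary positive action costs and arbitrary requirements on $k$ pairs. With unit costs, one logarithm can be replaced by the logarithm of the diameter. For large requirements, the algorithm is optimal including the leading constant. It is a self-repelling walk in which each target keeps a debt relative to a coarser set of targets. The analysis rests on an exact identity: in equilibrium the debts are independent exponential variables, whatever the dynamics.

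## 1 Introduction

Many reinforcement learning methods first decide which samples they need and then navigate to collect them. Tarbouriech et al. (2021) isolated the second step as a problem of its own. For episodic MDPs, Al-Marjani et al. (2023) named it *active coverage*, lower bounded its cost by a stochastic minimum flow, and nearly matched that bound up to a learning cost. They pointed out that the flow only describes expected counts, while an algorithm has to meet the requirements with its actual counts.

With resets, this distinction costs at most a logarithmic factor, because one can repeat independent episodes of a fixed policy. Along a single trajectory it becomes the main difficulty. The optimal flow may consist of pieces that lie far apart, and the agent must decide in which order to serve them while the dynamics keep disturbing that order.

Two special cases are classical. With deterministic transitions we obtain the asymmetric traveling salesman problem (Frieze et al., 1982; Svensson et al., 2020). With a single action we obtain the cover time of a Markov chain (Matthews, 1988). Algorithms for the first case splice cycles together, which requires paths that can be replayed. Arguments for the second require a walk that ignores what remains to be visited. When control and randomness are both present, optimal covering is computationally hard (Haslegrave et al., 2022; Nawaz and Ornik, 2023). We know of no polynomial-time polylogarithmic approximation in the literature.

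**Contributions.** First, we complement the minimum flow $\varphi^\star(c)$ with a second lower bound $\psi^\star$, which prices travel between targets and does not depend on the required counts.

Then, we propose DebtWalk, which meets any requirement $c$ on $k$ targets at expected cost

$$(1+\varepsilon)\,\varphi^\star(c)+O\!\left(\frac{\log(2k)\,\log(2k/\varepsilon)}{\varepsilon}\right)\psi^\star .$$

It is therefore an $O(\log^2 k)$-approximation on every instance, and its ratio tends to one as the counts grow. The ratio does not depend on the number of states, the costs, or the smallest transition probability. The technical core is an explicit stationary law for the walk, which keeps the times credited to the different targets within $O(\log k)$ of each other.

Finally, we apply the result to the optimal cover time, to the emulation of a generative model, and to coverage under several budgets.

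We assume known dynamics throughout, so our subject is the benchmark against which learning algorithms should be measured. A factor $\log k$ is unavoidable relative to our lower bounds. We do not know whether the second logarithm is.

## 2 Active Coverage without Resets and its Complexity

We consider a finite MDP with states $\mathcal S$, state-dependent action sets, transitions $p$, and initial state $s_0$. Playing $a$ in $s$ costs $w(s,a)>0$ and leads to a state drawn from $p(\cdot|s,a)$. The agent follows one trajectory $s_0,a_0,s_1,\dots$

**Assumption 1 (Communication).** From every state, every other state can be reached with positive probability under some policy.

**Notation.** We write $e_s$ for the point mass at $s$. A *flow* is a non-negative function $x$ on state-action pairs. We set

$$x(s):=\sum_a x(s,a),\qquad x^{\rm in}(s):=\sum_{s',a'}x(s',a')\,p(s|s',a'),\qquad \operatorname{div}x(s):=x(s)-x^{\rm in}(s).$$

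The cost of a flow is $w(x):=\sum_{s,a}w(s,a)x(s,a)$. A *circulation* is a flow with zero divergence.

### 2.1 Coverage problem

We are given a set $\mathcal X\subseteq\mathcal S\setminus\{s_0\}$ of $k\ge1$ targets and a positive integer $c(u)$ for each $u\in\mathcal X$. Let $\mathcal T:=\mathcal X\cup\{s_0\}$.

**Definition 1 ($c$-tour).** A $c$-tour is a randomized, history-dependent strategy that almost surely stops in $s_0$ after playing at least $c(u)$ actions in each $u\in\mathcal X$. We denote by $\mathrm{OPT}(c)$ the infimum of the expected costs of $c$-tours.

Requirements on state-action pairs are a special case. For a required pair $(s,a)$, insert a new state between the choice of $a$ and its random outcome, split the cost equally between the two steps, and make the new state a target.

The return to $s_0$ costs at most the diameter $\mathrm{diam}$, the largest optimal expected cost of going from one state to another. More generally, suppose an algorithm stops anywhere, succeeds with probability $1-\delta$, and has expected cost $C$. Going home and restarting after each failure shows that $\mathrm{OPT}(c)\le(C+\mathrm{diam})/(1-\delta)$.

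### 2.2 The complexity of coverage without resets

The first complexity measure is the minimum flow

$$\varphi^\star(c):=\min\{w(x):\ x\text{ is a circulation and }x(u)\ge c(u)\text{ for all }u\in\mathcal X\}.$$

For the second, take $U\subseteq\mathcal T$ with $s_0\in U$ and $|U|\ge2$, and define

$$\psi(U):=\min\ \sum_{u\in U}w(x^u)\quad\text{subject to}\quad \operatorname{div}x^u=e_u-Q(u,\cdot)\ \text{ for all }u\in U. \tag{1}$$

The minimum is over flows $(x^u)_{u\in U}$ and doubly stochastic matrices $Q$ on $U$ with zero diagonal. This is a linear program. It asks each point of $U$ to move to a random *other* point of $U$, so that each point is entered once on average. Let $\psi^\star:=\max_U\psi(U)$.

**Theorem 2.** For every target function $c$, $\ \mathrm{OPT}(c)\ge\max\{\varphi^\star(c),\psi^\star\}$.

The proof is in Appendix A. Our algorithm never computes the maximum defining $\psi^\star$.

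### 2.3 Links to existing measures

An episodic MDP with horizon $H$ fits our model if the stage is made part of the state. With unit costs, $\varphi^\star(c)$ is then $H$ times the minimum flow of Al-Marjani et al. (2023). In general $\varphi^\star$ alone is insufficient: for two targets with cheap self-loops, it ignores the distance between them.

With deterministic transitions, $\psi(U)$ is the cost of a minimum cycle cover of $U$, the lower bound used by Frieze et al. (1982). For two points, $\psi(\{s_0,u\})$ is the optimal cost of a round trip from $s_0$ to $u$. We write

$$D:=\max_{u\in\mathcal X}\psi(\{s_0,u\})\le 2\,\mathrm{diam}.$$

The lower bound can be loose by a logarithm. Take $k+1$ states, one action with a uniform next state, unit costs, and $c=\mathbf 1$. Then $\varphi^\star(c)=k+1$. Waiting for another point of $U$ gives $\psi(U)\le|U|(k+1)/(|U|-1)\le2(k+1)$. By coupon collecting, $\mathrm{OPT}(c)\ge(k+1)\ln k$.

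## 3 Active Coverage by Settling Debts

We first need to turn flows into behavior. The following is a finite form of a standard fact about stopping distributions (see Rost, 1971). It is proved in Appendix A.

**Lemma 3 (Executing a flow).** Let $\mu,\nu$ be non-negative measures on $\mathcal S$. Let $x$ be a flow with $\operatorname{div}x=\mu-\nu$ and $x(s)\ge\mu(s)$ for all $s$. Consider the policy that plays $a$ in $s$ with probability $x(s,a)/x(s)$ and, on each *arrival* in $s$, stops with probability $\nu(s)/x^{\rm in}(s)$. Started from the measure $\mu$, it plays at least one action, its final state has measure $\nu$, and its expected action counts are at most $x$.

We call one such run an *execution* of $x$. Note that the lemma only describes the final state on average over the starting measure. DebtWalk executes the flows of the following structure.

**Definition 4 (Hierarchy).** A hierarchy of depth $L$ consists of:

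- sets $\mathcal T=U_0\supsetneq U_1\supsetneq\dots\supsetneq U_L=\{s_0\}$;
- for each $u\in U_j\setminus U_{j+1}$, a *parent distribution* $\alpha_u$ on $U_{j+1}$ and an *upward flow* $y^u$ with $\operatorname{div}y^u=e_u-\alpha_u$;
- for each $j<L$, a *downward flow* $z^j$ with $\operatorname{div}z^j=\sum_{u\in U_j\setminus U_{j+1}}(\alpha_u-e_u)$.

The sum $f:=\sum_uy^u+\sum_jz^j$ is a circulation. The cost of the hierarchy is $\Gamma:=w(f)$.

A downward flow serves a whole level at once, and the agent cannot choose the target at which it ends.

For $u\in\mathcal X$, let $g_v(u)$ be the probability that the chain started at $v$, moving repeatedly to a random parent, visits $u$. This chain reaches $s_0$ within $L$ steps, so

$$0\le g_v(u)\le1,\qquad\sum_{u\in\mathcal X}g_v(u)\le L. \tag{2}$$

The flow $Y^v:=\sum_ug_v(u)y^u$ satisfies $Y^v\le f$ and $\operatorname{div}Y^v=e_v-e_{s_0}$. Thus, for $v\ne s_0$, executing $Y^v$ leads from $v$ to $s_0$, and executing $f-Y^v$ leads from $s_0$ to $v$.

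DebtWalk keeps an internal time, which is free and is frozen while actions are being played. Between executions, the agent *rests* at a point $v\in\mathcal T$, and the internal time that passes is credited to the *local time* $\ell_v$. Each target $u$ has a *debt*

$$q_u=q_u(0)+\sum_v\alpha_u(v)\,\ell_v-\ell_u. \tag{3}$$

The debt grows while the agent rests at a parent of $u$ and shrinks while it rests at $u$.

**Algorithm 1: DebtWalk**

*Input:* a target function $c$, a hierarchy, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

1. Set $\beta:=\lceil\ln(3k/\delta)\rceil$, $\ \Lambda:=4(L+\beta)$, $\ T:=\Lambda(1+1/\varepsilon)$, and $c':=(1+\varepsilon)(c+\beta/\varepsilon)$ on $\mathcal X$, with $c'(s_0):=0$.
2. Compute a circulation $x^\star$ attaining $\varphi^\star(c')$. For $v\in\mathcal T$, set
$$z:=\sum_jz^j+\frac\varepsilon\Lambda x^\star,\qquad \mu(v):=\sum_u\alpha_u(v)+\frac\varepsilon\Lambda c'(v),\qquad \nu(v):=\mathbf 1\{v\in\mathcal X\}+\frac\varepsilon\Lambda c'(v).$$
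3. Draw independent debts $q_u(0)\sim\mathrm{Exp}(1)$. Give each $v\in\mathcal T$ an independent Poisson clock of rate $\mu(v)$ that runs in the local time $\ell_v$.
4. Draw $v$ uniformly from $\mathcal T$. If $v\ne s_0$, go there by executing $f-Y^v$.
5. Until the internal time reaches $(k+1)T$, rest at the current point $v$ and react to the following events.
   - *The clock of $v$ rings:* execute $z$, with measures $\mu,\nu$, and rest where it stops.
   - *The debt $q_v$ reaches zero* (only for $v\neq s_0$): execute $y^v$ and rest where it stops.
6. If the final point $v$ is not $s_0$, return by executing $Y^v$.

Lemma 3 applies to $z$. Indeed $\operatorname{div}z=\mu-\nu$. Moreover $z(v)\ge\mu(v)$, because $x^\star(v)\ge c'(v)$ and $z^j(v)\ge\operatorname{div}z^j(v)=\sum_{u\in U_j\setminus U_{j+1}}\alpha_u(v)$ for $v\in U_{j+1}$.

A neglected target builds up debt. When the agent finally gets there, it stays longer, which also gives the target's clock more chances to ring. Bad luck at one level is thus repaid instead of being passed down the hierarchy.

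**Theorem 5 (Cost of DebtWalk).** With probability at least $1-\delta$, Algorithm 1 plays at least $c(u)$ actions in every $u\in\mathcal X$. It ends in $s_0$, and its expected cost is at most

$$(1+\varepsilon)^2\varphi^\star(c)+\frac{13(L+\beta)}{\varepsilon}\,\Gamma .$$

The proof is in Appendix B. The depth $L$ and the union-bound term $\beta$ are added, whereas errors accumulating over the levels would lead to their product.

### 3.1 Our instantiation

We build the hierarchy by solving (1) on the current set, removing a constant fraction of its points, and repeating. Let

$$R:=\max\big\{1,\ \min\{k,\ kD/\psi(\mathcal T)\}\big\}.$$

**Proposition 6.** One can compute in polynomial time a hierarchy with $L\le8\ln R+2$ and $\Gamma\le2L\max_{j<L}\psi(U_j)\le2L\psi^\star$.

The proof is in Appendix C. Combining the two statements gives our main result.

**Corollary 7 (Near-optimal active coverage).** Under Assumption 1, for every $c$ and $\varepsilon\in(0,1]$, one can compute in polynomial time a $c$-tour with expected cost at most

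$$(1+\varepsilon)\,\varphi^\star(c)+O\!\left(\frac{\log(2R)\,\log(2k/\varepsilon)}{\varepsilon}\right)\psi^\star .$$

For $\varepsilon=1$ this is $O(\log(2R)\log(2k))\,\mathrm{OPT}(c)$, and hence $O(\log^2(2k))\,\mathrm{OPT}(c)$.

*Proof.* Run Algorithm 1 with both parameters equal to $\varepsilon/5$, and repeat independently until a run succeeds. Repetition divides the expected cost by at most $1-\varepsilon/5$, and $(1+\varepsilon/5)^2/(1-\varepsilon/5)\le1+\varepsilon$. Now apply Theorem 5, Proposition 6 and Theorem 2. ∎

With unit costs, $\psi(\mathcal T)\ge k/2$, even after the subdivision of Section 2.1. Hence $R\le2D$, and the ratio is $O(\log k\,\log\log k)$ whenever the diameter is polylogarithmic in $k$.

**Computational complexity.** The preprocessing consists of $O(k)$ linear programs and $O(\log k)$ matrix inversions. It is polynomial in the binary description of the MDP, $c$ and $\varepsilon$. Each action then takes polynomially many operations, counting an exponential draw as one operation.

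### 3.2 Comparison with prior work

GOSPRL (Tarbouriech et al., 2021) repeatedly solves a stochastic shortest path problem to the under-sampled states. It handles unknown dynamics, but its guarantee charges a separate trip for every sample. In the uniform example of Section 2.3, that charge is of order $k^2$ against an optimum of order $k\log k$.

Methods that optimize an occupancy measure (e.g., Gu et al., 2026) control long-run frequencies. The corresponding stationary policies can be far from optimal for covering. On a path with $k$ edges, a tour costs $2k$. A stationary policy that covers the path is a walk with edge conductances $\kappa_i$, and its round trip takes $2\sum_i\kappa_i\sum_i\kappa_i^{-1}\ge2k^2$ steps.

Coverage can also be treated as submodular maximization. For MDPs with horizon $H$, Rohwedder and Zenklusen (2026) obtain ratio $O(H^\eta)$ in polynomial time for each fixed $\eta>0$, and a logarithmic ratio in quasi-polynomial time. A full cover requires repeating such a method with a horizon comparable to the cover time, which can be exponential in the input size.

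Several of our ingredients have precedents. Solving cycle covers on shrinking sets is due to Frieze et al. (1982). Eliminating a weakly interacting subset is familiar from Laplacian solvers (Kyng et al., 2016). Raising a local value until an inequality becomes tight, and then moving, recalls real-time search (Korf, 1990). Explicit stationary laws are known for queueing networks (Jackson, 1957), self-repelling diffusions (Tarrès et al., 2012) and event-chain samplers (Bernard et al., 2009; Wu and Robert, 2020), the last being closest to our dynamics. A sampler may jump wherever it likes. Our point is that stationarity only constrains the jumps *on average*, so noisy actions can implement them at the price of a flow.

## 4 Applications

**Optimal cover time.** With unit costs and $S\ge2$ states, let $t^\star_{\rm cov}$ be the optimal expected time to visit all states from the worst initial state.

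**Corollary 8.** In polynomial time one can compute, for any initial state, a policy that visits all states in expected time $O(\log^2S)\,t^\star_{\rm cov}$. One can also deterministically compute a number $\Psi$ with $\Psi/2\le t^\star_{\rm cov}\le O(\log^2S)\,\Psi$.

*Proof.* Take $\mathcal T=\mathcal S$ and $c=\mathbf 1$. Since $\mathrm{diam}\le t^\star_{\rm cov}$, we have $\mathrm{OPT}(c)\le2t^\star_{\rm cov}$. Conversely, $t^\star_{\rm cov}\le D+\mathrm{OPT}(c)\le2\,\mathrm{OPT}(c)$. Set $\Psi:=\max_{j<L}\psi(U_j)$ and note that $\varphi^\star(\mathbf 1)\le\psi(\mathcal T)\le\Psi$. Both claims follow from Theorem 2, Theorem 5 and Proposition 6. ∎

**Emulating a generative model.** Suppose that $N$ samples are required from every pair. Every tour costs at least $N\varphi^\star(\mathbf 1)$. Since $\psi^\star\le\mathrm{OPT}(\mathbf 1)$, DebtWalk pays $(1+\varepsilon)N\varphi^\star(\mathbf 1)$ plus the cost of $O(\varepsilon^{-1}\log^2(2k/\varepsilon))$ optimal single covers. This overhead does not depend on $N$.

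**Coverage under several budgets.** Our analysis bounds the expected count of each action separately. It can therefore respect several budgets at once, such as time, energy and exposure to unsafe states.

**Corollary 9.** Let $w_1>0$ and $w_2,\dots,w_m\ge0$ be cost functions with budgets $B_1,\dots,B_m>0$. If some $c$-tour meets all budgets in expectation, one can compute in polynomial time a $c$-tour whose expected $w_i$-cost is $O(\log^2(2k))B_i$ for every $i$.

The proof is in Appendix C.

## 5 Conclusion

We showed that active coverage in any known communicating MDP can be solved in polynomial time within a factor $O(\log^2k)$ of the best adaptive strategy, and with the optimal leading constant for large requirements. Two questions remain open. The first is whether a ratio of $O(\log k)$ is achievable. A constant ratio would extend the theorem of Svensson et al. (2020) to stochastic dynamics, and would need a stronger lower bound than ours. The second is how to compete with strategies that need not return to the initial state, when returning is much more expensive than covering.

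## Appendix A. Flows and Strategies

### A.1 Proof of Lemma 3

Let $P$ be the state transition matrix of the policy, and let $\sigma(s):=\nu(s)/x^{\rm in}(s)$, with $0/0:=1$. Since $x^{\rm in}(s)=x(s)-\mu(s)+\nu(s)\ge\nu(s)$, we have $\sigma\le1$. If $x(s)=0$, then $\mu(s)=0$ and $\sigma(s)=1$. Hence the policy only has to act in states where it is defined.

Let $n(s)$ be the expected number of actions played in $s$ under the initial measure $\mu$. It is the smallest non-negative solution of

$$n(s)=\mu(s)+(1-\sigma(s))\,(nP)(s).$$

The function $s\mapsto x(s)$ is a solution, because $xP=x^{\rm in}$. Therefore $n(s)\le x(s)$, and the expected count of $(s,a)$ is at most $x(s,a)$. In particular, the execution stops almost surely.

The final state has measure $\sigma\cdot(nP)\le\sigma x^{\rm in}=\nu$. This measure has the same total mass as $\mu$. So does $\nu$, since a divergence sums to zero. The inequality is therefore an equality. ∎

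### A.2 Proof of Theorem 2

By Assumption 1, tours of finite expected cost exist. Take any such tour. Its stopping time $\tau$ is integrable because costs are positive.

For stopping times $\sigma\le\sigma'\le\tau$, let $x$ record the expected action counts in steps $\sigma,\dots,\sigma'-1$. Then $x(s)$ is the expected number of visits to $s$ at times $\sigma,\dots,\sigma'-1$, and $x^{\rm in}(s)$ is the expected number at times $\sigma+1,\dots,\sigma'$. Thus

$$\operatorname{div}x=\mathrm{Law}(s_\sigma)-\mathrm{Law}(s_{\sigma'}). \tag{4}$$

Taking $\sigma=0$ and $\sigma'=\tau$ gives a circulation with $x(u)\ge c(u)$ on $\mathcal X$. So the tour costs at least $\varphi^\star(c)$.

Now fix $U$. Let $\sigma_u<\tau$ be the time of the first visit to $u\in U$, with $\sigma_{s_0}=0$. Let $\sigma'_u$ be the next of these times after $\sigma_u$, or $\tau$ if there is none. On every trajectory, the map $u\mapsto s_{\sigma'_u}$ is a cyclic permutation of $U$. Hence $Q(u,v):=\mathbb P(s_{\sigma'_u}=v)$ is doubly stochastic with zero diagonal.

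By (4), the expected counts $x^u$ between $\sigma_u$ and $\sigma'_u$ are feasible for (1). These intervals partition the tour, so $\sum_ux^u$ is its expected count vector. The tour therefore costs at least $\psi(U)$. ∎

## Appendix B. Analysis of DebtWalk

During step 5, the state of the algorithm at internal time $t$ is $\xi_t=(v,q)\in\mathcal T\times\mathbb R_+^{\mathcal X}$. While the agent rests at $v$, the debts move with velocity $b^v$, where

$$b^v_u=\alpha_u(v)-\mathbf 1\{u=v\},\qquad\sum_ub^v_u=\mu(v)-\nu(v). \tag{5}$$

For $v\in\mathcal X$ we have $\alpha_v(v)=0$, so $b^v_v=-1$. All other coordinates of $b^v$ are non-negative.

Let $\gamma$ be the law of independent $\mathrm{Exp}(1)$ debts, with density $e^{-\sum_uq_u}$. Let $\gamma_u$ be the same law with coordinate $u$ set to zero. Define two finite measures on states:

$$\pi:=\sum_{v\in\mathcal T}e_v\otimes\gamma,\qquad m:=\sum_{v\in\mathcal T}e_v\otimes\Big(\nu(v)\gamma+\sum_u\alpha_u(v)\gamma_u\Big).$$

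We write $\mathbb E_\pi$ and $\mathbb E_m$ for integration under these unnormalized initial measures. The algorithm starts step 5 from the law $\pi/(k+1)$.

### B.1 The stationary law

**Lemma 10.** Start one rest from the measure $m$. Then:

1. The measure of the time spent in each state during the rest is $\pi$.
2. Rests at $v$ that end with a ring have final debt measure $\mu(v)\gamma$. For $v\in\mathcal X$, those that end with $q_v=0$ have final debt measure $\gamma_v$.
3. After the execution that follows the rest, the state again has measure $m$.

*Proof.* Fix $v$ and abbreviate $b=b^v$, $\mu=\mu(v)$ and $\nu=\nu(v)$. The vector $b$ is non-zero. For $v=s_0$, this holds because the targets in $U_{L-1}$ have $\alpha_u=e_{s_0}$.

Decompose $\mathbb R^{\mathcal X}$ into lines $t\mapsto q^\circ+tb$. Lebesgue measure is then the product of $dt$ and a measure $\lambda$ on lines. If $b_u\ne0$, sending each line to its intersection with $\{q_u=0\}$ maps $\lambda$ to $|b_u|$ times Lebesgue measure on that hyperplane.

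Consider a line that meets the open orthant in an interval $(t_0,t_1)$, and let $h(t)$ be the density of $\gamma$ along it. By (5), $h'=(\nu-\mu)h$. For almost every line, each finite endpoint lies on exactly one face of the orthant. Lines enter through the faces $u$ with $b_u=\alpha_u(v)>0$. They leave only through the face $v$, where $|b_v|=1$. Consequently, on this line:

- $\nu\gamma$ has density $\nu h(t)$;
- $\sum_u\alpha_u(v)\gamma_u$ is an atom of mass $h(t_0)$ at $t_0$, if $t_0$ is finite;
- $\gamma_v$ is an atom of mass $h(t_1)$ at $t_1$, if $v\in\mathcal X$.

A rest moves along its line at unit speed and is ended by the clock at rate $\mu$. The mass that passes position $t$ is therefore

$$J(t)=h(t_0)e^{-\mu(t-t_0)}+\int_{t_0}^t\nu h(r)e^{-\mu(t-r)}\,dr,$$

where the first term is absent if $t_0=-\infty$. Since $(h(r)e^{\mu r})'=\nu h(r)e^{\mu r}$, we get $J(t)=h(t)$. This also holds when $t_0=-\infty$: then $b$ has no positive coordinate, so $v\ne s_0$, $\nu\ge1$, and $h(r)e^{\mu r}\to0$ as $r\to-\infty$.

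The function $J$ is the occupation density, which proves the first claim. The clock removes mass with density $\mu J$, and the mass reaching $t_1$ is $J(t_1)=h(t_1)$. This proves the second claim.

Executions leave the debts unchanged, and their outcomes do not depend on the debts. The rings have joint measure $\sum_v\mu(v)\,e_v\otimes\gamma$. By Lemma 3, executing $z$ maps it to $\sum_v\nu(v)\,e_v\otimes\gamma$. Executing $y^u$ maps $e_u\otimes\gamma_u$ to $\alpha_u\otimes\gamma_u$. These measures add up to $m$. ∎

The next lemma is the usual Palm inversion (Baccelli and Brémaud, 2003). We include the short argument.

**Lemma 11.** At every internal time, the state of DebtWalk has law $\pi/(k+1)$. The expected action counts during step 5 are at most $T\,(z+\sum_uy^u)$.

*Proof.* By Lemma 10, the sequence of rests and executions started from $m$ is stationary. Extend it to a two-sided sequence, with executions at internal times $\dots<\theta_{-1}<\theta_0=0<\theta_1<\cdots$. Rests have positive length almost surely, because $q_v>0$ under $m$ when the agent is at $v\in\mathcal X$. By Poincaré recurrence, $\theta_n\to\pm\infty$ as $n\to\pm\infty$.

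The clocks are memoryless, so the first claim of Lemma 10 gives, for every non-negative functional $\Phi$ of the future,

$$\mathbb E_\pi[\Phi]=\mathbb E_m\int_0^{\theta_1}\Phi(\text{future from time }t)\,dt. \tag{6}$$

For a bounded function $\phi\geq 0$ and a time $r\ge0$, this yields

$$\mathbb E_\pi[\phi(\xi_r)]=\mathbb E_m\Big[\int_0^{\theta_1}\phi(\xi_t)\,dt+\int_{\theta_1}^{\theta_1+r}\phi(\xi_t)\,dt-\int_0^r\phi(\xi_t)\,dt\Big]=\int\phi\,d\pi .$$

The last two integrals cancel in expectation by stationarity. This proves the first statement.

Fix a pair $(s,a)$, and let $C_n$ be its count in the execution at time $\theta_n$. By (6) and then stationarity, the integral under $\pi$ of its total count up to time $r$ is

$$\sum_{n\ge1}\mathbb E_m\Big[C_n\,\big|[\theta_0,\theta_1)\cap[\theta_n-r,\theta_n)\big|\Big]=\mathbb E_m\Big[C_0\sum_{n\ge1}\big|[\theta_{-n},\theta_{1-n})\cap[-r,0)\big|\Big]=r\,\mathbb E_m[C_0].$$

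By Lemma 10, executions of $z$ start from the measure $\mu$, and each $y^u$ is executed with mass one. Lemma 3 then gives $\mathbb E_m[C_0]\le z(s,a)+\sum_uy^u(s,a)$. Take $r=(k+1)T$ and divide by $k+1$. ∎

### B.2 Proof of Theorem 5

**Local times are balanced.** Let $Z_v(q):=\sum_ug_v(u)q_u$. Write $q^{\rm end}$ for the debts at the end of step 5 and $\ell$ for the final local times. Iterating (3) along the parent chain gives

$$\ell_v-\ell_{s_0}=Z_v(q(0))-Z_v(q^{\rm end})\qquad\text{for all }v\in\mathcal X. \tag{7}$$

By Lemma 11, both $q(0)$ and $q^{\rm end}$ have law $\gamma$. Convexity gives $-\ln(1-g/2)\le g\ln2$ on $[0,1]$. Hence, by (2),

$$\int e^{Z_v/2}\,d\gamma=\prod_u\big(1-g_v(u)/2\big)^{-1}\le2^L .$$

Markov's inequality yields $\gamma(Z_v>\Lambda/2)\le2^Le^{-\Lambda/4}\le e^{-\beta}$.

Outside an event of probability $2ke^{-\beta}$, both terms on the right of (7) thus lie in $[0,\Lambda/2]$ for every $v$. Any two local times then differ by at most $\Lambda$. Their average is $T$, so each is at least $T-\Lambda=\Lambda/\varepsilon$.

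**The requirements are met.** Let $N_u$ be the number of points of the clock of $u$ in the local-time interval $[0,\Lambda/\varepsilon]$. It is a Poisson variable with mean at least $c'(u)$. Using $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$,

$$\mathbb P(N_u<c(u))\le\exp\big(\varepsilon c(u)-(1-e^{-\varepsilon})\,c'(u)\big)\le e^{-\beta}.$$

Each ring at $u$ starts an execution that plays an action in $u$. All requirements are therefore met outside an event of probability $3ke^{-\beta}\le\delta$.

**Cost.** The initial and final points of step 5 are both uniform on $\mathcal T$. Steps 4 and 6 together thus have expected counts at most $\frac1{k+1}\sum_v\big((f-Y^v)+Y^v\big)=f$. By Lemma 11 and the identity $T\varepsilon/\Lambda=1+\varepsilon$, the expected count vector of the whole run is at most

$$(1+\varepsilon)\,x^\star+(T+1)\,f. \tag{8}$$

For each target $u$ we have $f(u)\ge y^u(u)\ge1$. So if $x$ attains $\varphi^\star(c)$, the circulation $(1+\varepsilon)(x+\beta f/\varepsilon)$ is feasible for $c'$. Consequently $w(x^\star)\le(1+\varepsilon)(\varphi^\star(c)+\beta\Gamma/\varepsilon)$. Substituting into (8), with $T+1\le9(L+\beta)/\varepsilon$ and $(1+\varepsilon)^2\le4$, gives the stated bound. ∎

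## Appendix C. Building the Hierarchy

### C.1 Proof of Proposition 6

Start from $U_0=\mathcal T$. Given $U=U_j$ with $n:=|U|-1\ge1$ targets, let $(Q,(x^u)_u)$ solve (1).

**Choosing the points to remove.** Color the $n$ targets one at a time with four colors. Give each $u$ a color that minimizes the sum of $Q(u,v)+Q(v,u)$ over earlier targets $v$ of that color. The total $Q$-weight inside color classes is then at most $n/4$.

It follows that at most $n/2$ targets receive weight above $1/2$ from their own class. Among the remaining targets, at least $n/8$ share a color. Let $E$ be this non-empty set, and put $U_{j+1}:=U\setminus E$. The submatrix $Q_{EE}$ has column sums at most $1/2$. Hence

$$G:=(I-Q_{EE})^{-1}=\sum_{i\ge0}Q_{EE}^i$$

is non-negative and has column sums at most $2$.

**Defining the flows.** For $u\in E$, set

$$y^u:=\sum_{v\in E}G(u,v)\,x^v,\qquad \alpha_u(v'):=\sum_{v\in E}G(u,v)\,Q(v,v')\quad\text{for }v'\in U_{j+1}.$$

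Since $G(I-Q_{EE})=I$, we have $\operatorname{div}y^u=e_u-\alpha_u$. A divergence sums to zero, so $\alpha_u$ is a probability vector. Next, set

$$z^j:=2\sum_{v\in U}x^v-\sum_{u\in E}y^u .$$

This is non-negative by the bound on the column sums of $G$. Because $Q$ is doubly stochastic, $\sum_vx^v$ is a circulation, so $z^j$ has the required divergence. The flows of this level add up to $2\sum_vx^v$ and cost $2\psi(U_j)$.

**Stopping.** We stop when no target remains. We also stop early, before processing a level, if $nD\le\psi(\mathcal T)$. In that case we add a last level with $\alpha_u=e_{s_0}$ for all remaining targets $u$. Its flows $y^u$ are the return flows of the programs $\psi(\{s_0,u\})$, and $z^j$ is the sum of their outward flows. This level costs at most $nD\le\psi(U_0)$.

After $J=\lfloor8\ln R\rfloor+1$ ordinary levels, at most $k(7/8)^J<k/R$ targets remain. By the definition of $R$, one of the two stopping conditions then holds. Thus $L\le J+1\le8\ln R+2$, and every level costs at most $2\max_{j<L}\psi(U_j)$. ∎

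### C.2 Proof of Corollary 9

Let $\|x\|:=\max_iw_i(x)/B_i$. In (1), minimize $\|\sum_ux^u\|$, and in step 2 of the algorithm, minimize $\|x^\star\|$. Both problems remain linear programs. Build the hierarchy without early stopping, so that $L\le8\ln k+1$. Take $\varepsilon=1$ and $\delta=1/2$.

Let $x$ be the expected count vector of a tour that meets the budgets, so that $\|x\|\le1$. By Appendix A.2, for every $U$ it decomposes into a feasible solution of (1). Hence $\|f\|\le2L$. Since $x(u)\ge c(u)\ge1$ on $\mathcal X$, the circulation $2(1+\beta)x$ is feasible for $c'$, and so $\|x^\star\|\le2(1+\beta)$.

By (8), the expected count vector of one run has norm $O(\log^2(2k))$. Repeating until a run succeeds at most doubles it. ∎
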